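\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\FF{\mathbb F}
\def\CC{\mathbb C}
\def\cH{{\cal H}}
\def\rE{{\rm E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\polylog}{\operatorname{polylog}}

\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}
\newtheorem{Crl}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\title{Seedless Privacy Amplification of Almost All the Min-Entropy for Weakly Coherent Sources and Convex Source Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the random seed of privacy amplification can be removed, with almost no loss of key, in two general situations with quantum side information.

First, we construct one explicit function for all sources of $n$ symbols from a fixed alphabet whose phase error rate is, except with probability $\epsilon^2$, below that of pure noise by a fixed constant.
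From $\epsilon$-smooth min-entropy $k$ it extracts $k-O(\log^3 n\,\log(n/\epsilon))$ bits with error $O(\epsilon)$, even if the phase error bound certifies only a tiny part of $k$.
The hypothesis holds in every protocol whose rounds act on separate, arbitrarily entangled finite-dimensional systems, remember only public data, and are tested by an average score that certifies positive entropy per round.
Device-independent randomness generation with such devices is an example.

Second, for every convex family of sources whose honest systems have dimension $D$, almost every polynomial of a suitable degree $O(\log D)$ extracts $k-4\log(1/\epsilon)-\log\log D-O(1)$ bits from all members at once.
This function is not explicit, but it is chosen only once and may be published before the attack.
\end{abstract}

\section{Introduction}\label{s1}
\IEEEPARstart{P}{rivacy} amplification turns a partially secret string into a shorter secret key.
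A security proof usually has two parts.
One bounds the smooth min-entropy $k$ of the string given the eavesdropper Eve.
The other shows that a randomly chosen hash function extracts nearly $k$ bits \cite{Renner}.
The choice of the function, called the {\it random seed}, must be independent of Eve's attack.

Hayashi and Tsurumaru \cite{HT} stressed that this seed is a real cost, since physical random number generators are expensive and never perfect.
Using dual universal$_2$ hash functions, they reduced its length to about $\min(m,n-m)$ for input length $n$ and output length $m$, and bounded the penalty for a non-uniform seed.
Much shorter seeds suffice if more computation is allowed \cite{DPVR,CW}.
However, the seed cannot disappear as long as only the min-entropy is known, because any fixed output bit is constant on half of the inputs.

The goal of this paper is to find what has to be known {\it in addition} to the min-entropy in order to extract it with no seed.
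It turns out that very little is needed, and that security proofs often supply it already.

Our first result (Theorem \ref{main}) concerns {\it weakly coherent} sources.
For bits, this means that the string can be obtained by measuring qubits whose phase error rate is, with high probability, at most a constant below $1/2$, say $49\%$.
By itself this bound certifies less than $0.0003n$ secret bits.
Nevertheless, one explicit function extracts all but $O(\log^3n\,\log(n/\epsilon))$ bits of the min-entropy, however that entropy was certified.
The function depends only on numerical parameters, and Eve may know it in advance.
A variant has complexity $n\polylog n$ and loses $o(n)$ bits.

Our second result (Theorem \ref{protocol}) shows that weak coherence need not be tested separately.
It is automatic when the rounds of a protocol act on separate systems, remember only public data, and certify some entropy through an average score.
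The state may be entangled across all rounds, and the measurements may be unknown and of any finite dimension.

Our third result (Theorem \ref{convex}) needs no such structure.
If the possible states of the honest systems form a convex set in finite dimension, then almost every member of a standard hash family is secure for all of them simultaneously.

\begin{table*}[t]
\caption{Comparison of hash functions for min-entropy $k$ and error $O(\epsilon)$}\label{tab}
\centering\footnotesize
\begin{tabular}{|l|l|l|l|l|}
\hline
& seed length & further assumption & key length $m$ & complexity\\
\hline
Dual universal$_2$ \cite{HT} & about $\min(m,n-m)$ & $m/n$ fixed & $k-O(\log\frac1\epsilon)$ & $O(n\log n)$\\
\hline
Trevisan \cite{DPVR} & $O(\log^2\frac n\epsilon\,\log m)$ & none & $k-O(\log\frac1\epsilon)$ & ${\rm poly}(n)$\\
\hline
Cheng--Wu \cite{CW} & $O(\log\frac n\epsilon)$ & $k=\Omega(n)$ & $0.99k$ & ${\rm poly}(n)$\\
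\hline
Theorem \ref{main}, small $\mu$ & $0$ & weak coherence & $k-O(\log^3n\,\log\frac n\epsilon)$ & $n^2\polylog n$\\
\hline
Theorem \ref{main}, $\mu=\lceil\frac n{\log n}\rceil$ & $0$ & same, $\log\frac1\epsilon=o(\frac n{\log n})$ & $k-o(n)$ & $n\polylog n$\\
\hline
Theorem \ref{convex} (not explicit) & $0$ & convex, $\log D=O(n)$ & $k-O(\log\frac n\epsilon)$ & $n^2\polylog n$\\
\hline
\end{tabular}
\end{table*}

Table \ref{tab} compares the parameters with those of seeded methods. The relations with other earlier work are as follows.
\begin{enumerate}
\item The closest work is by Foreman and Masanes \cite{FM}, who introduced seedless extractors for device-independent protocols with memoryless measurements.
Their key length is derived from the Bell violation {\it instead of} the min-entropy.
Likewise, in phase error correction \cite{SP,Koashi} the key length is derived from the number of phase errors.
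We use such information only to produce a seed, so any min-entropy bound is inherited.
We know of no earlier seedless method with this property for general entangled attacks.

\item Two-source extractors replace the seed with a second source that is independent in a suitable sense.
See \cite{Li} for classical sources and \cite{SFR,VS} for quantum settings.
A weakly coherent source comes with no such division, and the location of its coherent symbols may itself be in superposition.

\item The plan of obtaining an independent seed from the source is due to Gabizon, Raz and Shaltiel \cite{GRS} for bit-fixing sources; see also \cite{Shaltiel}.
Our main step (Theorem \ref{seed}) carries it out when the measurement that selects the sample does not commute with the property being sampled.
The proof of Theorem \ref{protocol} uses a form of twisting \cite{HHHO}.

\item Limited independence was used for small families of classical sources in \cite{TV}, and matrix concentration for quantum codes against adversarial errors in \cite{MTW}.
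Theorem \ref{convex} adds a minimax argument that brings every convex family within reach of these tools.
\end{enumerate}

Section \ref{s2} introduces weakly coherent sources, and Section \ref{s3} recalls the security criterion.
Section \ref{s4} constructs the hash function, and Section \ref{s5} applies it to protocols.
Section \ref{s6} treats convex families.
Section \ref{s7} shows that several features of the results are unavoidable.
The Appendix gives the seeded extractor used as a component.

\section{Weakly coherent sources}\label{s2}
\subsection{Phase errors}
Logarithms are to base 2, and all Hilbert spaces have finite dimension.
We fix an alphabet $\FF_q$ with $q=2^b$ and a constant $\delta\in(0,1]$.
Implicit constants may depend on $q$ and $\delta$.

Let $\chi_z(x):=(-1)^{\tr(z\cdot x)}$ for $x,z\in\FF_q^N$, where $\tr$ is the trace to $\FF_2$.
The {\it phase basis} of $(\CC^q)^{\otimes N}$ consists of the vectors $|\tilde z\rangle:=q^{-N/2}\sum_x\chi_z(x)|x\rangle$, and position $i$ has a {\it phase error} if $z_i\ne0$.
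We identify a function of $x$ with the corresponding diagonal operator.
Then $\chi_v$ shifts the phase label from $z$ to $z+v$.

Put $w(0):=q-1$ and $w(y):=-1$ for $y\in\FF_q\setminus\{0\}$, and define
\begin{equation}
T^N_\delta:=\Big\{z\in\FF_q^N:\ \sum_{i=1}^N w(z_i)\ge\delta N\Big\}.
\end{equation}
These are the patterns with phase error rate at most $1-(1+\delta)/q$; pure noise has rate $1-1/q$.
Let $P^N_\delta$ be the projection onto the span of $\{|\tilde z\rangle:z\in T^N_\delta\}$.

A {\it source} is an operator $\rho_{XE}=\sum_{x\in\FF_q^n}|x\rangle\langle x|\otimes\rho_x$ with $\rho_x\ge0$ and trace at most one.
A trace below one describes the accepting branch of a protocol.

\begin{Dfn}
A source is {\it $(\delta,\epsilon)$-coherent} if there is an operator $\rho_{AE}\ge0$ on $(\CC^q)^{\otimes n}\otimes\cH_E$ such that
\begin{equation}
\langle x|\rho_{AE}|x\rangle=\rho_x\ \hbox{ for all }x,
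\qquad \Tr\rho_A(I-P^n_\delta)\le\epsilon^2 .
\end{equation}
\end{Dfn}
The operator $\rho_{AE}$ only has to exist. It need not occur in the actual protocol.

\subsection{Linear maps on weakly coherent sources}
We use a standard code together with the Johnson bound.

\begin{Lmm}\label{code}
Let $J:=8q^2/\delta^2$.
There is a constant $c\in(0,1)$ such that, for $0\le l\le cN$, one can construct in time ${\rm poly}(N)$ an $l\times N$ matrix $G$ over $\FF_q$ of rank $l$ with the following properties.
Every coset of its row space contains at most $J$ elements of $T^N_{\delta/2}$, and $x\mapsto Gx$ has a circuit of size $N\polylog N$.
\end{Lmm}
\begin{IEEEproof}
Let $\beta:=\delta^2/(8q)$.
Concatenating a Reed--Solomon code with a Gilbert--Varshamov inner code of logarithmic length, and padding, gives explicit linear codes of constant rate and relative distance at least $1-(1+\beta)/q$ \cite{Zyablov}.
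Let $G$ generate an $l$-dimensional subcode.
Fast polynomial evaluation gives a linear circuit of size $N\polylog N$ for $G^T$, and reversing it gives one for $G$.

Put $\phi(z):=\big((-1)^{\tr(yz_i)}\big)_{1\le i\le N,\,y\ne0}$.
Then $\langle\phi(z),\phi(z')\rangle=\sum_iw(z_i-z_i')$.
This is at most $qN$ always, and at most $\beta N$ if $z-z'$ is a nonzero codeword.
If $z^{(1)},\dots,z^{(j)}\in T^N_{\delta/2}$ are distinct elements of one coset, then
\[
(j\delta N/2)^2\le\Big\langle\phi(0),\sum_i\phi(z^{(i)})\Big\rangle^2\le qN\,(jqN+j^2\beta N).
\]
Hence $\delta^2/8\le q^2/j$.
\end{IEEEproof}

\begin{Lmm}\label{schur}
Let $G$ be as in Lemma \ref{code} and $P:=P^N_{\delta/2}$.
Let $F(x)=\sum_{\lambda\in\FF_q^l}\alpha_\lambda\chi_\lambda(Gx)$ with $|\alpha_\lambda|\le\alpha$.
Then $\|P\chi_vFP\|\le J\alpha$ for every $v\in\FF_q^N$.
\end{Lmm}
\begin{IEEEproof}
In the phase basis, the $(z,z')$ entry of $\chi_vF$ is $\alpha_\lambda$ if $z-z'-v=G^T\lambda$, and zero if there is no such $\lambda$.
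After restriction to $T^N_{\delta/2}$, each row and each column has at most $J$ nonzero entries.
The absolute row and column sums are thus at most $J\alpha$, and so is the norm.
\end{IEEEproof}

\section{Security of privacy amplification}\label{s3}
\subsection{Security criterion}
For a classical variable $Y$, we use the composable criterion \cite{Renner}
\begin{equation}
d_1'(Y|E):=\|\rho_{YE}-\rho_{{\rm mix},Y}\otimes\rho_E\|_1 ,
\end{equation}
where $\rho_{{\rm mix},Y}$ is the uniform state.
If $\rho$ moves by $\eta$ in trace norm, $d_1'$ changes by at most $2\eta$.
In particular, if two states arise from vectors $\psi,\psi'$ by the same channel, their values of $d_1'$ differ by at most
\begin{equation}
2(\|\psi\|+\|\psi'\|)\,\|\psi-\psi'\|.\label{lip}
\end{equation}

We write $H_{\min}(X|E)\ge k$ if $\rho_x\le2^{-k}\tau$ for all $x$ and some state $\tau$.
Giving Eve $j$ more classical bits lowers $H_{\min}$ by at most $j$.
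We write $H^\epsilon_{\min}(X|E)\ge k$ if some source $\bar\rho$ within purified distance $\epsilon$ of $\rho$ has $H_{\min}\ge k$.
We need only two consequences of this closeness \cite{Tomamichel}:
\begin{equation}
\|\rho-\bar\rho\|_1\le2\epsilon,\qquad
\Tr\rho+\Tr\bar\rho-2\|\sqrt\rho\sqrt{\bar\rho}\|_1\le2\epsilon^2.\label{smooth}
\end{equation}

\subsection{A seeded extractor}
The next lemma iterates the multilinear extractor of Raz, Reingold and Vadhan \cite{RRV}, whose quantum security was shown by Cheng and Wu \cite{CW}.
The Appendix proves it with the parameters that we need.

\begin{Lmm}\label{ext}
There is a constant $C_0$ with the following property.
Let $0<\epsilon\le1/2$, $1\le m\le bn$, and let $\mu$ be an integer with $C_0\log(n/\epsilon)\le\mu\le n$.
Put $d:=\lceil C_0\mu\log^3(2n/\mu)\rceil$.
In time ${\rm poly}(n)$ one can construct a circuit of size $(n^2/\mu)\polylog n$ for a map ${\rm Ext}:\FF_q^n\times\FF_2^d\to\FF_2^m$ such that
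\[
d_1'({\rm Ext}(X,S)|S,E)\le\epsilon
\]
whenever $H_{\min}(X|E)\ge m+2\mu$ and $S$ is uniform and independent of $(X,E)$.
\end{Lmm}

\section{A hash function with no seed}\label{s4}
The construction has three steps.
A short linear hash $R$ of the input selects a small set of positions.
A quadratic function of the symbols in these positions gives a string $S$.
Finally, $S$ serves as the seed for hashing the other symbols.

\subsection{Definitions}
Given $0<\epsilon\le1/2$ and $1\le d\le n$, set
\begin{equation}
u:=\Big\lceil J\ln\frac J{\epsilon^2}\Big\rceil,\quad
l':=\Big\lceil u\log\frac{2n}d+d+\log\frac J\epsilon\Big\rceil,\quad
a_0:=\Big\lceil\max\Big(\frac{4q}\delta,\frac{2l'}{cu}\Big)\Big\rceil .
\end{equation}
Assume $ua_0\le n$, and put
\begin{equation}
g:=\Big\lfloor\log_q\frac n{ua_0}\Big\rfloor,\quad
a:=\Big\lfloor\frac n{uq^g}\Big\rfloor,\quad l:=ug,\quad N:=ua,\quad Q:=q^{l'}.
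\end{equation}
Then $a_0\le a<qa_0$. Also $g\le\log(n/d)$, because $ua_0\ge d$. It follows that
\begin{equation}
l\le2l'\le cN\le cn,\qquad Q\ge\frac{q^l2^dJ}\epsilon,\qquad
N+l=O\Big(d+\log\frac1\epsilon\,\log\frac{2n}d\Big).\label{par}
\end{equation}

Cut the first $uq^ga$ positions into $u$ groups, each made of $q^g$ blocks of length $a$.
A string $r\in\FF_q^l=(\FF_q^g)^u$ names one block in each group.
Let $I_r$ be the union of these blocks, so that $|I_r|=N$.
Let $G$ and $G'$ be the matrices of Lemma \ref{code} of sizes $l\times n$ and $2l'\times N$.

\begin{Dfn}\label{RSX}
For $X\in\FF_q^n$, define $R$, $S$ and $X'$ as follows.
\begin{itemize}
\item $R:=GX$.
\item Regard $G'X_{I_R}$ as a pair $(y_1,y_2)\in\FF_Q^2$. Let $S$ be the first $d$ bits of $y_1y_2$ in a fixed basis over $\FF_2$.
\item $X'$ is $X$ with the symbols in $I_R$ replaced by zero.
\end{itemize}
\end{Dfn}

\subsection{Independence of the seed}
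Although $R$ and $S$ are functions of $X$, the string $S$ behaves as a fresh seed for $X'$.

\begin{Thm}\label{seed}
With the above parameters, every $(\delta,\epsilon)$-coherent source satisfies
\begin{equation}
d_1'(S|R,X',E)\le11\epsilon .
\end{equation}
\end{Thm}
\begin{IEEEproof}
Let $\psi\in\cH_A\otimes\cH_B\otimes\cH_E$ purify $\rho_{AE}$, and put $\psi':=P^n_\delta\psi$.
Then $\|\psi-\psi'\|\le\epsilon$.
Let $P_r$ be the projection $P^N_{\delta/2}$ acting on the positions $I_r$, and let $\Pi_r$ be the indicator function of $Gx=r$.

{\it Step 1: a uniformly chosen sample is good.}
Fix $z\in T^n_\delta$.
Fewer than $uq^g\le n/a_0$ positions lie outside the groups, and they contribute at most $\delta n/4$ to $\sum_iw(z_i)$.
So, for uniform $r$, the average of $w(z_i)$ over $I_r$ has mean at least $3\delta/4$.
It is an average of $u$ independent variables with values in $[-1,q-1]$.
By Hoeffding's inequality, it falls below $\delta/2$ with probability at most $e^{-u\delta^2/(8q^2)}\le\epsilon^2/J$.
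All $P_r$ are diagonal in the phase basis, and therefore
\begin{equation}
q^{-l}\sum_r\|(I-P_r)\psi'\|^2\le\epsilon^2/J.\label{sample}
\end{equation}

{\it Step 2: the sample chosen by the source is good.}
The Fourier coefficients of $\Pi_r$, as a function of $Gx$, have modulus $q^{-l}$.
By Lemma \ref{schur}, $\|\Pi_r\varphi\|^2\le Jq^{-l}\|\varphi\|^2$ for {\it every} $\varphi$ in the range of $P^n_{\delta/2}$.
We may thus apply this bound to a different vector for each $r$, namely $(I-P_r)\psi'$.
Put $\psi'':=\sum_r\Pi_rP_r\psi'$.
The projections $\Pi_r$ are orthogonal and sum to $I$, so (\ref{sample}) gives
\begin{equation}
\|\psi'-\psi''\|^2=\sum_r\|\Pi_r(I-P_r)\psi'\|^2
\le Jq^{-l}\sum_r\|(I-P_r)\psi'\|^2\le\epsilon^2 .
\end{equation}
By (\ref{lip}), replacing $\psi$ with $\psi''$ changes $d_1'$ by at most $2(2+\epsilon)2\epsilon\le10\epsilon$.

{\it Step 3: a good sample gives an independent seed.}
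Fix $r$ and the values $x'$ of the symbols outside $I_r$.
Put $\varphi_{r,x'}:=\langle x'|P_r\psi'$, which is a vector on $I_r$, $B$ and $E$.
It lies in the range of $P_r$, and $\sum_{x'}\|\varphi_{r,x'}\|^2\le1$.
For $s\in\FF_2^d$, define a function of $x_{I_r}$ by
\[
K_{r,x',s}:=1[Gx=r]\cdot\big(1[\hbox{the first $d$ bits of $y_1y_2$ equal }s]-2^{-d}\big),
\]
where $(y_1,y_2)=G'x_{I_r}$. For the state arising from $\psi''$,
\begin{align}
d_1'(S|R,X',E)&=\sum_{r,x',s}\big\|\Tr_{I_r,B}\big[K_{r,x',s}|\varphi_{r,x'}\rangle\langle\varphi_{r,x'}|\big]\big\|_1\nonumber\\
&\le\sum_{r,x',s}\|P_rK_{r,x',s}P_r\|\,\|\varphi_{r,x'}\|^2.\label{sum}
\end{align}
The first factor of $K_{r,x',s}$ is an average of functions $\pm\chi_v(x_{I_r})$.
The second is $2^{-d}$ times a sum of $2^d-1$ functions $\pm(-1)^{\tr(\gamma y_1y_2)}$ with $\gamma\in\FF_Q\setminus\{0\}$.
All Fourier coefficients of such a function on $\FF_Q^2$ have modulus $1/Q$, as one sees by summing over $y_1$ first.
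Lemma \ref{schur} for $G'$ now gives $\|P_rK_{r,x',s}P_r\|\le J/Q$.
Hence (\ref{sum}) is at most $q^l2^dJ/Q\le\epsilon$.
\end{IEEEproof}

\subsection{Extraction of the min-entropy}
\begin{Thm}\label{main}
For every $q=2^b$ and $\delta\in(0,1]$ there is a constant $C$ with the following property.
Let $0<\epsilon\le1/2$, and let the positive integers $n,m,\mu$ satisfy
\begin{equation}
C\log\frac n\epsilon\le\mu\le n,\qquad m+\Delta\le bn,\qquad\hbox{where }\ \Delta:=C\mu\log^3\frac{2n}\mu .\label{cond}
\end{equation}
Then $f(X):={\rm Ext}(X',S)$ defines a function $f:\FF_q^n\to\FF_2^m$ with a circuit of size $(n^2/\mu)\polylog n$, constructible deterministically in time ${\rm poly}(n)$.
Every $(\delta,\epsilon)$-coherent source with $H^\epsilon_{\min}(X|E)\ge m+\Delta$ satisfies
\begin{equation}
d_1'(f(X)|E)\le27\epsilon .
\end{equation}
More generally, if $M$ is a $j$-bit message computed from $(R,X')$, then $d_1'(f(X)|R,S,M,E)\le27\epsilon$ for every $(\delta,\epsilon)$-coherent source with $H^\epsilon_{\min}(X|E)\ge m+j+\Delta$.
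\end{Thm}
\begin{IEEEproof}
Take ${\rm Ext}$ and $d$ from Lemma \ref{ext}, and use this $d$ in Definition \ref{RSX}.
We may assume $d\ge\mu\ge\log(1/\epsilon)$.
Then $d$, $ua_0$ and $N+l$ are all $O(\mu\log^3(2n/\mu))$.
For large $C$, condition (\ref{cond}) therefore gives $d\le n$ and $ua_0\le n$, as well as
\begin{equation}
b(N+l)+2\mu\le\Delta .\label{loss}
\end{equation}
The circuit bound follows from Lemmas \ref{code} and \ref{ext} and fast field multiplication.
The fields can be constructed in deterministic polynomial time \cite{Shoup}.

Let $k:=m+j+\Delta$, and let $\bar\rho$ be the smoothed source, with $\bar\rho_x\le2^{-k}\tau$.
Let $\bar\omega$ be the state of $(R,X',E)$ obtained from $\bar\rho$.
At most $q^N$ strings $x$ give the same pair $(r,x')$, so each block of $\bar\omega$ is at most $q^N2^{-k}\tau$.
The pair $(R,M)$ has $bl+j$ bits.
Hence, by (\ref{loss}),
\[
H_{\min}(X'|R,M,E)_{\bar\omega}\ge k-bN-bl-j\ge m+2\mu .
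\]
Lemma \ref{ext} shows that the error is at most $\epsilon$ for the state $\rho_{{\rm mix},S}\otimes\bar\omega$.
By Theorem \ref{seed} and (\ref{smooth}), the true state of $(S,R,X',E)$ is within $11\epsilon+2\epsilon$ of this state.
The true error is thus at most $\epsilon+2\cdot13\epsilon$.
\end{IEEEproof}

The smallest allowed $\mu$ gives $\Delta=O(\log^3n\,\log(n/\epsilon))$.
In the regime $\epsilon=2^{-\beta n^\gamma}$ studied in \cite{HT}, this is $o(n)$ for every $\gamma<1$.
For $\gamma=1$ and small $\beta$, the loss of rate is $O(\beta\log^3(1/\beta))$.

\begin{rem}
The message $M$ can be the syndrome of any one-way reconciliation of $X'$, since a receiver who knows $X'$ and is told $S$ can compute the key.
The theorem does not cover further announcements that depend on the receiver's private data, unless they are already part of $E$.
Theorem \ref{convex} does cover them.
\end{rem}

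\section{Protocols that produce weakly coherent sources}\label{s5}
\subsection{Definitions}
Eve prepares an arbitrary state on $\cH_1\otimes\cdots\otimes\cH_n\otimes\cH_{E_0}$ and keeps $E_0$.
In round $i$, a channel maps $\cH_i$ to a raw symbol $X_i\in\FF_q$, public classical data $C_i$, and a leaked system $E_i$.
This channel may depend on $C_1,\dots,C_{i-1}$, but nothing else is passed between rounds.
The protocol has a score function ${\rm sc}$ with values in $[-1,1]$ and a threshold $\nu\in(0,1]$.
It accepts if $\sum_i{\rm sc}(C_i)\ge\nu n$.
Eve's final system $E$ consists of $E_0$ and all the $C_i$ and $E_i$.

\begin{Dfn}
Let $h>0$.
The protocol is {\it $h$-sound} if the following holds for every round, every public history, and every pure input state on $\cH_i$ and a reference system $F$:
\begin{equation}
\rE\,{\rm sc}(C_i)\ge0\quad\Longrightarrow\quad H(X_i|C_i,E_i,F)\ge h .
\end{equation}
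Here $H$ is the von Neumann entropy.
\end{Dfn}
This is a condition on a single round, and $h$ may be arbitrarily small.

\subsection{Weak coherence is automatic}
\begin{Thm}\label{protocol}
For all $q$, $h$ and $\nu$ there is $\delta\in(0,1]$ such that the accepting branch of every $h$-sound protocol of the above form is $\big(\delta,e^{-\delta^2n/(q+2)^2}\big)$-coherent.
The constant $\delta$ does not depend on the channels, the state, or the dimensions.
\end{Thm}
\begin{IEEEproof}
Let $h_2$ be the binary entropy, and choose $\theta\in(0,1]$ with
\begin{equation}
2\theta\log q+(1+\theta)h_2\Big(\frac\theta{1+\theta}\Big)<h .\label{theta}
\end{equation}
Fix a round and a history.
Dilate its channel to an isometry from $\cH_i$ to $ABC_iE_i$, where $A$ is the register holding $X_i$ and $B$ is the environment.
For an input state $\rho$, let $\omega$ be the resulting state on $AB$.
Put $\Pi_x:=|x\rangle\langle x|\otimes I_B$ and ${\cal D}(\omega):=\sum_x\Pi_x\omega\Pi_x$.

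Since $C_iE_iF$ purifies $\omega$, and ${\cal D}$ does not change the marginal on $B$,
\[
H(X_i|C_i,E_i,F)=H({\cal D}(\omega))-H(\omega)=H(A|B)_{{\cal D}(\omega)}-H(A|B)_\omega .
\]
If $\frac12\|\omega-{\cal D}(\omega)\|_1\le\theta$, this difference is at most the left side of (\ref{theta}), by the continuity bound of \cite[Lemma 2]{Winter}.
Soundness and ${\rm sc}\le1$ therefore give, for every $\rho$,
\begin{equation}
\tfrac12\|\omega-{\cal D}(\omega)\|_1\ge\theta\,\rE\,{\rm sc}(C_i).\label{coh}
\end{equation}

Let ${\cal W}$ be the compact convex set of Hermitian $W$ on $AB$ with $\|W\|\le1$ and ${\cal D}(W)=0$.
With $V:={\rm sgn}(\omega-{\cal D}(\omega))$, the operator $W=\frac12(V-{\cal D}(V))$ lies in ${\cal W}$, and $\Tr\omega W$ equals the left side of (\ref{coh}).
Both $\omega$ and $\rE\,{\rm sc}(C_i)$ are linear in $\rho$.
By the minimax theorem, a single $W\in{\cal W}$ satisfies
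\begin{equation}
\Tr\omega W\ge\theta\,\rE\,{\rm sc}(C_i)\qquad\hbox{for all }\rho.\label{wit}
\end{equation}

Define $U:=\sum_x|x\rangle_{A_i}\otimes\sqrt{I+W}\,\Pi_x$, where $A_i$ is a new register.
Since $\Pi_x(I+W)\Pi_x=\Pi_x$, the map $U$ is an isometry and $U^\dagger|x\rangle\langle x|_{A_i}U=\Pi_x$.
Thus applying $U$, discarding $AB$ and measuring $A_i$ reproduces $X_i$, jointly with all systems other than $AB$.
On the other hand, $U^\dagger|\tilde0\rangle\langle\tilde0|_{A_i}U=(I+W)/q$.
If $A_i$ is measured in the phase basis with outcome $Z_i$, then $\rE\,w(Z_i)=\Tr\omega W$.

Insert this operation after every round, and let $\rho_{AE}$ be the accepting branch on $A_1\cdots A_nE$.
Its diagonal blocks are those of the actual source.
To bound its phase errors, measure each $Z_i$ immediately after round $i$, and put $Y_i:=\theta\,{\rm sc}(C_i)-w(Z_i)$.
Given all earlier $C_j$ and $Z_j$, the system $\cH_i$ is in some state, so (\ref{wit}) shows that the conditional mean of $Y_i$ is at most zero.
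Moreover, $Y_i$ lies in an interval of length $q+2$.
Set $\delta:=\theta\nu/2$.
If the protocol accepts and $Z\notin T^n_\delta$, then $\sum_iY_i>\delta n$.
By the Azuma--Hoeffding inequality, this has probability at most $e^{-2\delta^2n/(q+2)^2}$.
\end{IEEEproof}

\begin{Crl}\label{cor}
For all $q$, $h$ and $\nu$ there is $C$ such that, under (\ref{cond}), one explicit function $f$ has the following property.
For every $h$-sound protocol of the above form and every attack, $H^\epsilon_{\min}(X|E)\ge m+\Delta$ on the accepting branch implies $d_1'(f(X)|E)\le27\epsilon$ on that branch.
\end{Crl}
\begin{IEEEproof}
Condition (\ref{cond}) gives $\log(1/\epsilon)\le bn/C^2$.
For large $C$, Theorem \ref{protocol} then shows that the source is $(\delta,\epsilon)$-coherent, and Theorem \ref{main} applies.
\end{IEEEproof}

\subsection{Examples}
{\it An arbitrary source with slight noise.}
Take any $n$-bit source with $H^\epsilon_{\min}(X|E)\ge k$.
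Suppose that each bit is then flipped independently with a fixed probability $\eta\in(0,1/2]$, unseen by Eve.
This is an $h_2(\eta)$-sound protocol with ${\rm sc}\equiv1$, and the noise does not lower the min-entropy.
Hence $f$ extracts $k-\Delta$ bits, however small the constant $\eta$ is.

{\it Device-independent randomness generation.}
Let each round be a CHSH test with a fixed probability $\gamma\in(0,1)$, in which case $X_i=0$.
Otherwise $X_i$ is Alice's outcome for a fixed setting.
Fix a small $\xi>0$.
Give a test round the score $1[{\rm win}]-3/4-\xi$ and other rounds the score $0$, and let $\nu=\gamma\xi$.
A nonnegative mean score means a winning probability of at least $3/4+\xi$.
By \cite{Acin}, this bounds the conditional entropy of Alice's outcome below by a positive constant depending only on $\xi$.
So Corollary \ref{cor} applies to all devices of the form described above.
Any min-entropy bound, such as that from entropy accumulation \cite{ADFRV}, is attained up to $\Delta$.
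For fixed $\epsilon$ the loss is $O(\log^4n)$, so even the $\sqrt n$ term of such a bound is preserved.
The choice of the tests still uses randomness, but the extraction does not.

\section{Fixed hash functions for convex families}\label{s6}
In this section $q=2$.
Let $\cH_A=(\CC^2)^{\otimes n}$, and let ${\cal K}$ be a nonempty set of positive operators of trace at most one on $\cH_A\otimes\cH_B$.
Put $D:=\dim(\cH_A\otimes\cH_B)$.
Each $\rho\in{\cal K}$ defines a source: Eve holds a purification of $\rho$, and $X$ is obtained by measuring $A$.

\begin{Thm}\label{convex}
Let $0<\epsilon\le1/2$.
Suppose that ${\cal K}$ is convex and that $H^\epsilon_{\min}(X|E)\ge k$ for every $\rho\in{\cal K}$.
Let $j>0$, $m\le n$, and let $t$ be an even integer, with
\begin{equation}
t\ge\log D+m+j+1,\qquad m\le k-4\log\frac1\epsilon-\log t-5 .\label{tm}
\end{equation}
Choose a polynomial $p$ of degree less than $t$ over $\FF_{2^n}$ uniformly, and let $f(x)$ be the first $m$ bits of $p(x)$.
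With probability at least $1-2^{-j}$, the bound $d_1'(f(X)|E)\le11\epsilon$ holds for all $\rho\in{\cal K}$ simultaneously.
\end{Thm}

To apply this to a fixed-length protocol with trusted finite-dimensional devices, describe all honest operations before hashing, including reconciliation, by one isometry followed by the accepting projection.
Let $B$ be everything besides the raw key that stays in the laboratories.
Then ${\cal K}$ is a linear image of the set of allowed input states.
It is convex when these are all states, or all states with a given marginal.

We first show that convexity yields a single test, which plays the role of the phase error test.
Write $\Pi_x:=|x\rangle\langle x|\otimes I_B$.

\begin{Lmm}\label{test}
Under the assumptions on ${\cal K}$ in Theorem \ref{convex}, there is $P$ with $0\le P\le I$ such that
\[
\Tr\rho(I-P)\le6\epsilon^2\ \hbox{ for all }\rho\in{\cal K},\qquad
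\|\Pi_xP\Pi_x\|\le\kappa:=6\cdot2^{-k}\epsilon^{-2}\ \hbox{ for all }x .
\]
\end{Lmm}
\begin{IEEEproof}
Fix $\rho\in{\cal K}$ and a state $\sigma=\sum_x|x\rangle\langle x|\otimes\sigma_x$ on $AB$.
Write the purification as a matrix $\Psi$ with $\Psi\Psi^\dagger=\rho$, and let $\Psi_x$ be its block of rows indexed by $x$.
After transposing Eve's operators, $\Psi_x^\dagger\Psi_x=\rho_x$.
Thus $\Psi_x=V_x\sqrt{\rho_x}$ for a contraction $V_x$.

Let $\bar\rho_x\le2^{-k}\tau$ be the smoothed operators.
By (\ref{smooth}) and the polar decomposition, there are unitaries $U_x$ with $\sum_x\|\sqrt{\rho_x}-U_x\sqrt{\bar\rho_x}\|_2^2\le2\epsilon^2$.
Let $\Phi$ have the blocks $V_xU_x\sqrt{\bar\rho_x}$, so that $\|\Psi-\Phi\|_2^2\le2\epsilon^2$.
These blocks have the form $2^{-k/2}L_x\sqrt\tau$ with contractions $L_x$.
By the Cauchy--Schwarz inequality,
\[
\|\sqrt\sigma\,\Phi\|_1\le2^{-k/2}\Big(\sum_x\|\sqrt{\sigma_x}L_x\|_2^2\Big)^{1/2}\|\sqrt\tau\|_2\le2^{-k/2}.
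\]
Put $\rho':=\Phi\Phi^\dagger$ and $\lambda:=\epsilon^42^k$, and let $P$ project onto the positive part of $\rho'-\lambda\sigma$.
The Powers--St{\o}rmer inequality $\|\rho'-\lambda\sigma\|_1\ge\|\sqrt{\rho'}-\sqrt{\lambda\sigma}\|_2^2$ gives
\[
\Tr\rho'(I-P)+\lambda\Tr\sigma P=\tfrac12\big(\Tr\rho'+\lambda-\|\rho'-\lambda\sigma\|_1\big)
\le\sqrt\lambda\,\|\sqrt\sigma\,\Phi\|_1\le\epsilon^2 .
\]
Since $\Tr\rho(I-P)\le2\Tr\rho'(I-P)+2\|\Psi-\Phi\|_2^2$, we obtain
\begin{equation}
\Tr\rho(I-P)+\lambda\Tr\sigma P\le6\epsilon^2 .\label{game}
\end{equation}
The left side is affine in $P$ and in the pair $(\rho,\sigma)$.
The pairs form a convex set, and $\{0\le P\le I\}$ is compact and convex.
By the minimax theorem, one $P$ satisfies (\ref{game}) for all pairs.
Both terms are nonnegative, and maximizing each gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{convex}]
Put $F_x:=\sqrt P\,\Pi_x\sqrt P$, so that $0\le F_x\le\kappa I$ and $\sum_xF_x\le I$.
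For $y\in\FF_2^m$, let
\[
\Gamma_y:=\sum_x\big(1[f(x)=y]-2^{-m}\big)F_x .
\]
The values $f(x)$ are $t$-wise independent, so in computing $\rE\Tr\Gamma_y^t$ we may take them to be fully independent.
The summands then have mean zero and norm at most $\kappa$.
Their second moments sum to at most $vI$, where $v:=2^{-m}\kappa$.

For independent Hermitian matrices $Y_x$, we have $\rE\Tr e^{\sum_xY_x}\le\Tr\exp\sum_x\ln\rE e^{Y_x}$ \cite[Lemma 3.4]{Tropp}.
Together with $e^s\le1+s+s^2$ for $|s|\le1$, this gives $\rE\Tr e^{\pm\theta\Gamma_y}\le De^{\theta^2v}$ for $0<\theta\le1/\kappa$.
Take $\theta:=\sqrt{t/v}$, which is allowed because (\ref{tm}) gives $\theta\kappa=\sqrt{t2^m\kappa}\le\epsilon/2$.
Using $s^t\le(t/(e\theta))^t(e^{\theta s}+e^{-\theta s})$, we get
\[
\rE\Tr\Gamma_y^t\le2D(tv)^{t/2}.
\]
By Markov's inequality, $\|\Gamma_y\|\le2\sqrt{tv}$ for all $y$, except with probability $2^{m+1-t}D\le2^{-j}$.
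In that case
\begin{equation}
\sum_y\|\Gamma_y\|\le2\sqrt{t2^m\kappa}\le\epsilon .\label{good}
\end{equation}
This event does not refer to any particular $\rho$.

Now let $\psi$ purify some $\rho\in{\cal K}$, and put $\psi':=\sqrt P\psi$.
For the state arising from $\psi'$, the value of $d_1'(f(X)|E)$ is $\sum_y\|\Tr_{AB}[\Gamma_y|\psi\rangle\langle\psi|]\|_1$, which is at most $\epsilon$ by (\ref{good}).
Since $(I-\sqrt P)^2\le I-P$, we have $\|\psi-\psi'\|\le\sqrt6\,\epsilon$.
By (\ref{lip}), the true error is at most $(1+4\sqrt6)\epsilon<11\epsilon$.
\end{IEEEproof}

\section{Some optimality results}\label{s7}
The hash functions of \cite{HT} are linear, whereas ours are not.
The next lemma shows that this difference is necessary, as are two other features of our theorems.

\begin{Lmm}
Let $q=2$ and $n\ge12$.
\begin{enumerate}
\item For every linear $f:\FF_2^n\to\FF_2^2$, some $(1/4,0)$-coherent source with $H_{\min}\ge n-1$ has $d_1'(f(X)|E)\ge1$.
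\item For every balanced $f:\FF_2^n\to\FF_2$ and $\epsilon\le1/2$, some $(1,\epsilon)$-coherent source with $H_{\min}\ge n-1$ has $d_1'(f(X)|E)\ge\epsilon$.
\item There is a convex family with $D=2^{n+2^n}$ and $H_{\min}\ge n-1$ throughout, such that every $f:\FF_2^n\to\FF_2$ is constant on some member.
\end{enumerate}
\end{Lmm}
\begin{IEEEproof}
1) The three nontrivial sums of rows of $f$ have total weight at most $2n$, so one of them, $v$, has weight at most $2n/3$.
If $v=0$, use the state $|\tilde0\rangle$.
Otherwise write $v=z+z'$ with both weights at most $n/3+1/2\le3n/8$.
Measuring $(|\tilde z\rangle+|\tilde z'\rangle)/\sqrt2$ gives the uniform distribution on the hyperplane $v\cdot x=0$.

2) Take the state $\big(\sqrt{1-\epsilon^2}+\epsilon(-1)^{f}\big)|\tilde0\rangle$.
Every outcome has probability at most $2^{1-n}$, and $d_1'=2\epsilon\sqrt{1-\epsilon^2}$.

3) Let $\psi_f$ be the uniform superposition over a largest fiber of $f$.
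Take the convex hull of the states $|\psi_f\rangle\langle\psi_f|\otimes|f\rangle\langle f|_B$.
A purification tells Eve only the classical label $f$.
\end{IEEEproof}

Item 2 shows that the error in Theorem \ref{main} has the right order, and that a bound on the {\it mean} phase error rate would not suffice.
Item 3 shows that the loss $\log t\approx\log\log D$ in Theorem \ref{convex} cannot be dropped.

\section{Conclusion}
A bound on the min-entropy does not permit seedless privacy amplification by itself.
We have shown that it does after either of two additions.
For weakly coherent sources, one explicit function extracts all but $O(\log^3n\,\log(n/\epsilon))$ bits, and this covers every sound protocol of the form in Section \ref{s5}.
For convex families in finite dimension, a random polynomial of suitable degree can be chosen once and published.

The constant in Theorem \ref{main} has not been optimized, and we make no claim about its performance at practical block lengths.
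It remains open whether an explicit function can reach the loss $O(\log(n/\epsilon))$ of Theorem \ref{convex} for all weakly coherent sources.
It is also open how much private memory the devices in Theorem \ref{protocol} may be allowed.

\appendices
\section{Proof of Lemma \ref{ext}}
\subsection{One block}
Suppose that a random hash function $h_Y$ with $\mu$ output bits has collision probability at most $(1+\zeta)2^{-\mu}$.
The leftover hashing lemma \cite[Lemma 4]{HT}, combined with the usual bound of the trace norm by the weighted 2-norm \cite{Renner}, states that
\[
d_1'(h_Y(X)|Y,E)^2\le\zeta\Tr\big(\sigma^{-1/2}\rho_E\big)^2+2^\mu\sum_x\Tr\big(\sigma^{-1/2}\rho_x\big)^2
\]
for every $\sigma\ge0$ of trace at most one whose support contains that of $\rho_E$.
Both sides are homogeneous in $\rho$, so normalization is not needed.
If $\rho_x\le2^{-2\mu}\tau$, the choice $\sigma=(\tau+\rho_E)/2$ gives
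\begin{equation}
d_1'(h_Y(X)|Y,E)\le\sqrt{2\zeta+2^{1-\mu}}.\label{lhl}
\end{equation}

Let $\ell:=\lceil\log(2bn/\mu)\rceil$.
Use the bits of $x$, padded with zeros, as the coefficients of a multilinear polynomial $p_x$ in $\ell$ variables over $\FF_{2^{2\mu}}$.
For uniform field elements $Y_0,\dots,Y_\ell$, hash $x$ to the first $\mu$ bits of $Y_0\,p_x(Y_1,\dots,Y_\ell)$.
By the Schwartz--Zippel lemma, the collision probability is at most $2^{-\mu}+\ell2^{-2\mu}$.
By (\ref{lhl}), min-entropy $2\mu$ gives an error of at most $\epsilon_0:=\sqrt{2(\ell+1)2^{-\mu}}$.

\subsection{Many blocks}
The output is produced in stages with independent seeds.
Suppose that $m'>0$ bits remain to be produced, and put $e:=\lceil m'/(4\mu)\rceil$.
By \cite[Lemma 15]{RRV}, one can construct in polynomial time sets $V_1,\dots,V_e\subset\{1,\dots,v\}$ of size $\ell$, with $v=O(\ell^2)$, such that
\[
\sum_{j<i}2^{|V_i\cap V_j|}\le2(e-1)\qquad\hbox{for every }i .
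\]
The seed of the stage consists of field elements $Y_0,\dots,Y_v$.
Its $i$th output block is the first $\mu$ bits of $Y_0\,p_X(Y_{V_i})$.
The last block of the last stage is truncated if necessary.

Consider block $i$.
Fix the seeds of the earlier stages and all $Y_s$ with $s\notin V_i\cup\{0\}$.
For $j<i$, the value $p_X(Y_{V_j})$ is now a multilinear polynomial in $Y_{V_i\cap V_j}$, with $2^{|V_i\cap V_j|}$ coefficients that depend only on $X$.
Give Eve all these coefficients, which take at most $4\mu(e-1)<m'$ bits, and the $m-m'$ output bits of the earlier stages.
The min-entropy is still at least $2\mu$, and $(Y_0,Y_{V_i})$ is still uniform and independent.
From this information and the seed, Eve can compute all preceding blocks.
So block $i$ has error at most $\epsilon_0$ given the preceding blocks, the seed and $E$.
By the triangle inequality, the total error is at most $bn\epsilon_0$, which is at most $\epsilon$ for large $C_0$.

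Each stage produces at least $\max(m'/4,\mu)$ bits before truncation, so there are $O(\ell)$ stages.
Each uses $O(\mu\ell^2)$ seed bits, for a total of $O(\mu\log^3(2n/\mu))$, which we pad to $d$.
There are $O(n/\mu)$ blocks, and each takes $O(n/\mu)$ operations in $\FF_{2^{2\mu}}$.
This gives the stated circuit size.
\hfill$\blacksquare$

\end{document}
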